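\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Storage and Transmission on Grids:\\ Short Proofs of the Control Law and the Performance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanoria, Montanari, Tse and Zhang designed a linear-quadratic controller for a power network with distributed storage and i.i.d.\ net generation. On one- and two-dimensional grids they compared its cost with lower bounds for arbitrary schemes. We give short, self-contained proofs of these results. One completion of squares yields the controller. The quadratic equation that defines it then yields the cost exponents for sub-Gaussian generation. The lower bounds, which mostly assume Gaussian generation, follow from a cut inequality and a smoothing identity. The latter removes an unproved conjecture from the two-dimensional case. A prefactor, a logarithm and some side conditions in the original statements need correction, and we show why. For the line with storage and negligible over-provisioning, we do not decide whether the controller's exponent is optimal: the original claim there is conditional on the same conjecture, which is false.
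\end{abstract}

\section{Introduction}

A network fed by wind or sunlight has two ways to absorb a random surplus or deficit. It can move energy to another place, or hold it until another time. Kanoria, Montanari, Tse and Zhang \cite{KMTZ} quantified what the two achieve together. Their main result, collected in their Table~1, describes the cost of balancing a line or a square grid in terms of the line capacity $C$ and the storage capacity $S$. The argument has two halves.

\medskip\noindent{\bf Control.} A surrogate linear-quadratic (LQ) problem is treated by a general theorem on control with correlated noise, which leads to two matrix Riccati equations. The solution is taken to be diagonal, and four gains per mode are optimized. Four asymptotic regimes are then analyzed separately. The justification of the diagonal form and most of the calculations are omitted.

\medskip\noindent{\bf Limits.} Lower bounds come from cuts. One of them needs exponential tilting and the Berry--Esseen theorem, and two rest on a conjecture about Gaussian sums over planar sets.

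\medskip
Related work treats a single node \cite{SuElGamal}, algorithms for general storage networks \cite{Qin}, and explicit Riccati solutions for a different transportation model on trees \cite{HL}. We know of no other proof of the results of \cite{KMTZ}. This note provides:
\begin{itemize}
\item a derivation of the controller from one identity, on any finite graph with unit susceptances, with no matrix Riccati equation, diagonal ansatz or optimization of gains;
\item a single cost estimate that covers both grids, with or without storage;
\item a proof of the one-dimensional lower bound that uses only a fourth moment;
\item an unconditional proof of the two-dimensional Gaussian lower bound that previously required the conjecture.
\end{itemize}

The model, the surrogate problem, the clipping of the storage level, the tuning of the parameters and the use of space-time cuts come from \cite{KMTZ}. Completion of squares is classical \cite{Astrom}, and we use it as in Thomson's principle for resistor networks \cite{DS}. Fourier decomposition of translation-invariant control problems is developed in \cite{BPD}. Section~\ref{sec:greedy} uses the exponential test function of queueing theory \cite{Kingman,AP}. The smoothing in Section~\ref{sec:kirchhoff} is in the spirit of the heat-kernel approach to planar matching \cite{AST}. No result of these papers is needed for our theorems.

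Sections~\ref{sec:model} and~\ref{sec:overview} give the conclusions and their exact relation to \cite{KMTZ}.

\section{Model and Cost}\label{sec:model}

Let $G=(V,E)$ be a graph with unit susceptances, signed incidence matrix $\nabla$ and Laplacian $L=\nabla^T\nabla$. The net generations $Z_i(t)$, for $i\in V$ and $t\ge0$, are i.i.d.\ with mean $\mu\ge0$. Having seen $Z(0),\dots,Z(t)$, a \emph{scheme} chooses the energy $\cY(t)$ put in storage, the energy $\cW(t)$ discarded, and the phases $\phi(t)$, subject to
\begin{equation}\label{eq:balance}
Z(t)=\cW(t)+\cY(t)+\nabla^TF(t),\qquad F(t)=\nabla\phi(t).
\end{equation}
The storage levels $\cB(t+1)=\cB(t)+\cY(t)$ start at $0$ and must stay in $[0,S]$. A negative $\cW_i(t)$ is backup generation.

On the grid $\ZZ^d$, $d\in\{1,2\}$, costs are averages over the boxes $Q_n=\{-n,\dots,n\}^d$. For a nonnegative random field $X$, put
\[
\Av X=\limsup_{T\to\infty}\,\limsup_{n\to\infty}\frac1{T|Q_n|}\sum_{t<T}\sum_{i\in Q_n}\E X_i(t).
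\]
This functional is subadditive. It does not increase when $X$ is shifted in space or forward in time. Call $(|F_e|-C)_+$ the \emph{overload} of the edge $e$. The cost of a scheme is
\[
\eps=\eps_W+\eps_F,\qquad \eps_W=\Av\cW_-,\qquad
\eps_F=\Av\Big\{\frac1d\sum_{j=1}^d(|F_{i,i+e_j}|-C)_+\Big\}.
\]

We measure energy in units of the noise scale $\sigma$. In Sections~\ref{sec:lq} and~\ref{sec:lower} this means $\Var Z_i(t)=1$. In Section~\ref{sec:upper} it means that $Z_i(t)$ is sub-Gaussian with parameter~$1$:
\begin{equation}\label{eq:subg}
\E e^{z(Z_i(t)-\mu)}\le e^{z^2/2}\quad\text{for all real }z.
\end{equation}
The law $\mathsf N(\mu,1)$ satisfies both. To restore units, divide $C,S,\mu,\eps$ by $\sigma$. We write $[x]_0^c$ for the point of $[0,c]$ nearest to $x$, and $\kappa$ for positive constants that may change from line to line.

\section{Linear-Quadratic Control}\label{sec:lq}

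\subsection{The surrogate problem}

Let $G$ be finite. The surrogate system has an unconstrained storage level $B(t)$, with $B(0)$ deterministic, and obeys
\[
Z(t)=W(t)+Y(t)+\nabla^TF(t),\qquad F(t)=\nabla\phi(t),\qquad B(t+1)=B(t)+Y(t).
\]
Given weights $\gamma,\xi>0$, we minimize $\cL=\limsup_t\cL(t)$, where
\[
\cL(t)=\E\big\{\|W(t)\|^2+\gamma\|F(t)\|^2+\xi\|B(t+1)\|^2\big\}.
\]

\subsection{The optimal controller}

Put $s=\gamma/\xi$. For each eigenvalue $\alpha^2$ of $L$, let $a=\gamma+\alpha^2$, and define $h\in[0,1)$, $k$ and $p$ by
\begin{equation}\label{eq:h}
s(1-h)^2=ah,\qquad k=1-h,\qquad p=\gamma k/a.
\end{equation}
With $\beta=s/a$, the solution is
\[
k=\frac{\sqrt{4\beta+1}-1}{2\beta},\qquad p=\xi\,\frac{\sqrt{4\beta+1}-1}{2}.
\]
These are the gains of \cite[Theorem 1]{KMTZ}, where the fourth gain $q$ equals $p$. Let $H,K,P$ be the corresponding functions of $L$. Since $pk=\gamma k^2/a=\xi h$, we have
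\begin{equation}\label{eq:two}
P+\gamma^{-1}LP+H=\mathrm{Id},\qquad (\xi+P)H=P.
\end{equation}

\begin{theorem}\label{thm:lq}
Let $G$ be a finite graph and put $X(t)=B(t)+Z(t)-\mu\one$. The rule
\begin{equation}\label{eq:rule}
W(t)=\mu\one+PX(t),\qquad F(t)=\gamma^{-1}\nabla PX(t),\qquad B(t+1)=HX(t)
\end{equation}
minimizes $\cL$ among all causal schemes, linear or not. The minimum is $|V|\mu^2+\tr P$.
\end{theorem}

\begin{proof}
Fix $t$ and write $X=X(t)$. Any scheme picks a triple $v=(w,F,b)=(W(t)-\mu\one,F(t),B(t+1))$ with $w+\nabla^TF+b=X$. By the first identity in \eqref{eq:two}, the triple $v^*$ given by \eqref{eq:rule} is such a choice. Equip triples with the Euclidean norm
\[
|v|^2=\|w\|^2+\gamma\|F\|^2+b^T(\xi+P)b.
\]
By the second identity in \eqref{eq:two}, every choice $v$, including $v^*$, satisfies
\[
\langle v,v^*\rangle=(w+\nabla^TF+b)^TPX=X^TPX.
\]
Hence $|v|^2=X^TPX+|v-v^*|^2$.

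Since $Z(t)$ is independent of $B(t)$, we have $\E X^TPX=\E B(t)^TPB(t)+\tr P$. Also $\E\one^Tw=\E\one^T(B(t)-B(t+1))$. With $\Psi(t)=\E\{B(t)^TPB(t)+2\mu\one^TB(t)\}$, this gives
\[
\cL(t)=|V|\mu^2+\tr P+\E|v-v^*|^2+\Psi(t)-\Psi(t+1).
\]
If $\cL<\infty$, then for large $t$ all these terms are finite and $\Psi(t)$ is bounded. Averaging over $t$ shows that $\cL\ge|V|\mu^2+\tr P$. Under \eqref{eq:rule}, $v=v^*$, and $\Psi(t)$ converges because $\|H\|<1$. So equality holds.
\end{proof}

The proof also gives uniqueness: an optimal scheme has $\E|v-v^*|^2\to0$ in time average.

\begin{theorem}\label{thm:var}
Under \eqref{eq:rule}, the variances of $B$, $F$ and $W$ in the mode $\alpha^2$ increase with $t$ to
\begin{gather*}
\sigma_B^2=\frac{h^2}{1-h^2}=\frac{sh}{\sqrt{a(a+4s)}},\qquad
\sigma_F^2=\frac{\alpha^2}{a^2}\,\frac{k^2}{1-h^2}=\frac{\alpha^2}{a^{3/2}\sqrt{a+4s}},\\
\sigma_W^2=\frac{\gamma^2}{a^2}\,\frac{k^2}{1-h^2}=\frac{\gamma^2}{a^{3/2}\sqrt{a+4s}}.
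\end{gather*}
The variance of $Y$ in each mode is at most $1$.
\end{theorem}

\begin{proof}
We have $X(t+1)=HX(t)+Z(t+1)-\mu\one$, so the variance of $X$ in the mode increases to $1/(1-h^2)$. This gives the first form of each expression. For the second, take the product and the ratio of
\[
s(1-h)^2=ah\qquad\text{and}\qquad s(1+h)^2=(a+4s)h.
\]
Finally, $Y(t)=H(Z(t)-\mu\one)-KB(t)$ has variance at most $h^2+k^2\sigma_B^2=2h^2/(1+h)\le1$.
\end{proof}

The controller without storage is the case $s=0$ of \eqref{eq:h}. There $h=0$, and Theorem~\ref{thm:var} remains true.

On $\ZZ^d$ the modes are the frequencies $\theta\in[-\pi,\pi]^d$, with
\[
\alpha^2=\sum_j(2-2\cos\theta_j),\qquad \frac{4|\theta|^2}{\pi^2}\le\alpha^2\le|\theta|^2.
\]
We write $\int$ for the mean over $\theta$. The symbols $h,k,p$ are smooth, so $H,K,P$ are convolutions with summable kernels and \eqref{eq:rule} defines a scheme. By Parseval's identity, $\int\sigma_B^2$ and $\int\sigma_W^2$ are the limiting variances at a node, and $\int\sigma_F^2$ is the sum of those on the $d$ edges $(i,i+e_j)$. The proof of Theorem~\ref{thm:lq} also applies to shift-invariant schemes on $\ZZ^d$, with inner products replaced by their expectations per node.

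\section{The Two Grids: Summary of Results}\label{sec:overview}

Suppose first that energy can move along only one axis of space-time. This happens when $C=0$, where we put $c=S$, and when $d=1$ and $S=0$, where we put $c=2C$. For $c\ge1$ and small $\mu$, Theorems~\ref{thm:greedy} and~\ref{thm:chain} place the optimal cost between
\[
\kappa^{-1}(\mu+1/c)\,e^{-\kappa\mu c}\qquad\text{and}\qquad \frac{\mu}{e^{2\mu c}-1}.
\]
In particular, it is $\Theta(1/c)$ when $\mu c\le1$. Table~\ref{tab} lists the other cases.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Grid & Regime & LQ exponent & No exponent exceeds\\
\midrule
2-D, $S=0$ & $\mu$ negligible & $\sqrt\pi\,C$ & $\kappa C$, if $\mu\le e^{-\kappa C}$\\
 & $0<\mu\ll C$ & $\pi C^2/\log(C/\mu)$ & $\kappa C^2$\\
1-D, $S>0$ & $\mu$ negligible & $\sqrt{\pi CS/2}$ & see item 4 below\\
 & $0<\mu\ll C$ & $\pi CS/(2\log(C/\mu))$ & $\kappa CS$\\
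2-D, $S>0$ & & $\asymp C\max(C,S)/\log(2+C/S)$ & $\kappa C\max(C,S)$\\
\bottomrule
\end{tabular}
\caption{Exponents of the cost for Gaussian generation. The hypotheses and prefactors are in Theorems~\ref{thm:upper}, \ref{thm:box} and~\ref{thm:kirchhoff}.}\label{tab}
\end{table}

Our Theorems~\ref{thm:lq} and~\ref{thm:var} correspond to Theorems 1 and 2 of \cite{KMTZ}. Theorem~\ref{thm:upper} covers their Theorems 3--6 and the sub-Gaussian extension. Theorem~\ref{thm:chain} covers their Theorem 7, Theorem~\ref{thm:box} their Theorems 8, 10 and 12, and Theorem~\ref{thm:kirchhoff} their Theorem 9. Their Theorem 11 is derived in Section~\ref{sec:conj}. Four points of difference should be recorded.

\begin{enumerate}
\item Our LQ bounds carry a factor $1+C$, which \cite{KMTZ} suppresses. It is absorbed in the exponent when $\log(1+C)$ is of smaller order than the exponent. It cannot be dropped in general; see the example after Theorem~\ref{thm:upper}.

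\item Theorem 6 of \cite{KMTZ} has the exponent $CS/(2\Gamma(S/C))$ and adds that $\Gamma(u)$ is asymptotically linear as $u\to0$. We find the order $u\log(1/u)$. Theorem~\ref{thm:kirchhoff} shows that at $\mu=0$ no scheme avoids this logarithm.

\item Theorem 8 of \cite{KMTZ} assumes $C\ge\min(\mu,1)$, which should read $C\ge\max(\mu,1)$. Their Theorem 12 states no conditions, and we impose the analogues of those in their Theorem 10. Some conditions are necessary. The scheme $\cW=Z$ has vanishing cost as $\mu\to\infty$, and Theorem~\ref{thm:greedy} gives vanishing cost as $S\to\infty$ with $CS=1$.

\item Theorems 9 and 11 of \cite{KMTZ} assume a conjecture that is false. We prove the conclusion of the former outright. For the latter we obtain only the original implication, so we do not claim that the exponent $\sqrt{CS}$ is optimal.
\end{enumerate}

\section{Performance on the Grids}\label{sec:upper}

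Throughout this section we assume \eqref{eq:subg}.

\subsection{The LQ scheme}

Set $u=S/C$ and $s=u^2/4$, and run \eqref{eq:rule} from $B(0)=0$. The physical scheme uses the same flows, together with
\[
\cB_i(t)=[B_i(t)+S/2]_0^S\quad(t\ge1),\qquad \cW=W+Y-\cY.
\]
It satisfies \eqref{eq:balance}, and only $\gamma$ remains to be chosen.

\begin{lemma}\label{lem:cost}
Suppose that $\Var F_e(t)\le I$, $\Var B_i(t)\le sI$ and $\Var W_i(t)\le J$ for all $e,i,t$. With $x=C^2/(2I)$,
\[
\eps\le6\big(1+\sqrt I+\sqrt x\big)e^{-x}+2\sqrt J\,e^{-\mu^2/(2J)}.
\]
Here variances are computed as if $\Var Z_i(t)=1$.
\end{lemma}

\begin{proof}
Let $U$ be a linear combination of the $Z_i(t)-\mu$ whose squared coefficients sum to at most $v$. By \eqref{eq:subg} and Markov's inequality, $\prob(U\ge y)\le e^{-y^2/(2v)}$ for $y\ge0$. Integration gives
\[
\E(U-y)_+\le\sqrt{\pi v/2}\;e^{-y^2/(2v)}.
\]
Thus $\eps_F\le3\sqrt I e^{-x}$ and $\E W_i(t)_-\le2\sqrt Je^{-\mu^2/(2J)}$.

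For $t\ge1$, let $\mathcal O$ be the event that $|B_i(t)|$ or $|B_i(t+1)|$ exceeds $S/2$. Our choice of $s$ gives $\prob(\mathcal O)\le4e^{-x}$. The increment $\cY_i(t)$ lies between $0$ and $Y_i(t)$, and equals $Y_i(t)$ outside $\mathcal O$. Taking $y=\sqrt{2x}$ and using $\Var Y_i(t)\le1$, we get
\[
\E|Y_i(t)-\cY_i(t)|\le y\,\prob(\mathcal O)+\E(|Y_i(t)|-y)_+\le(6\sqrt x+3)e^{-x}.
\]
Add the three bounds. The slot $t=0$ does not affect the average.
\end{proof}

For $d=2$, define
\[
\Gamma(u)=\int\frac{u}{\alpha\sqrt{\alpha^2+u^2}}.
\]
It increases to $\int\alpha^{-1}<\infty$ as $u\to\infty$. Polar coordinates give $\Gamma(u)\asymp\min(u,1)\log(2+1/u)$.

\begin{theorem}\label{thm:upper}
Choose $\gamma$ and $\Lambda$ from any row below, where $\lambda=\log(C/\mu)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clll}
\toprule
 & Grid & $\Lambda$ & $\gamma$\\
\midrule
(a) & $d=1$, $S=0$ & $2\mu C$ & $\mu^2/C^2$\\
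(b) & $d=2$, $S=0$ & $2\pi C^2/(2\lambda-1)$ & $(2\lambda-1)\mu^2/C^2$\\
(c) & $d=1$, $S>0$ & $\pi CS/(2\lambda)$ & $\lambda\mu^2/C^2$\\
(d) & $d=2$, $S>0$ & $CS/(2\Gamma(u))$ & $(2\pi\Gamma(u)\mu^2/C^2)^{2/3}$\\
\midrule
(e) & $d=2$, $S=0$ & $\sqrt\pi\,C$ & $e^{-2\Lambda}$\\
(f) & $d=1$, $S>0$ & $\sqrt{\pi CS/2}$ & $e^{-2\Lambda}$\\
(g) & $d=2$, $S>0$ & $CS/(2\Gamma(u))$ & $e^{-4\Lambda/3}$\\
\bottomrule
\end{tabular}
\end{center}
Let the parameters vary so that $\Lambda\to\infty$, with $CS\ge1$ if $S>0$. In rows (a)--(d), assume also that $\mu>0$ and $\mu/C\to0$. Then the LQ scheme has
\[
\eps\le(1+C)\exp\{-\Lambda(1+o(1))\}.
\]
\end{theorem}

\begin{proof}
Since $h\le1$ and $\alpha^2\le a$, Theorem~\ref{thm:var} allows us to use in Lemma~\ref{lem:cost} any
\[
I\ge\int\frac1{\sqrt{a(a+u^2)}},\qquad J\ge\int\frac{\gamma^2}{a^{3/2}\sqrt{a+u^2}}.
\]
If $S=0$, then $I\ge\int\alpha^2a^{-2}$ suffices. In every row $\gamma\to0$. Using $a+u^2\ge u^2$ when $S>0$, and $a\ge\alpha^2$ for the entry $\Gamma(u)/u$, we may therefore take the following values.
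\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
 & $I$ & $J$\\
\midrule
$d=1$, $S=0$ & $\int\alpha^2a^{-2}\sim\frac1{4\sqrt\gamma}$ & $\gamma^2\int a^{-2}\sim\frac{\sqrt\gamma}4$\\
$d=2$, $S=0$ & $\int a^{-1}\sim\frac{\log(1/\gamma)}{4\pi}$ & $\gamma^2\int a^{-2}\sim\frac\gamma{4\pi}$\\
$d=1$, $S>0$ & $\frac1u\int a^{-1/2}\sim\frac{\log(1/\gamma)}{2\pi u}$ & $\frac{\gamma^2}u\int a^{-3/2}\sim\frac\gamma{\pi u}$\\
$d=2$, $S>0$ & $\Gamma(u)/u$ & $\frac{\gamma^2}u\int a^{-3/2}\sim\frac{\gamma^{3/2}}{2\pi u}$
\end{tabular}
\end{center}
These equivalences share one justification. Each integral shown diverges as $\gamma\to0$, while the contribution from outside any fixed neighborhood of $\theta=0$ stays bounded. As $\alpha/|\theta|\to1$ at the origin, we may replace $\alpha$ by $|\theta|$ and integrate over the unit ball, which is elementary. The integrals do not involve $u$, so the equivalences are uniform in $u$.

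Now substitute $\gamma$. In every row $I\sim C^2/(2\Lambda)$, so $x\sim\Lambda$ and eventually $\sqrt I\le C$. In rows (a)--(d), $J\sim\mu^2/(2\Lambda)$, and eventually $\mu\le C$. In rows (e)--(g), eventually $J\le(1+C)^2e^{-2\Lambda}$, because $1/u=C^2/(CS)\le C^2$ when $S>0$. In both cases Lemma~\ref{lem:cost} gives the claim.
\end{proof}

The factor $1+C$ is needed. In row (a) with Gaussian generation, the stationary flow is Gaussian with variance $(1+o(1))C^2/(2\Lambda)$. Hence $\eps_F=Ce^{-\Lambda(1+o(1))}$, which diverges if $\Lambda=\sqrt{\log C}$.

\subsection{Storage alone, or a line alone}\label{sec:greedy}

The upper bounds for $C=0$, and for the line without storage when $\mu C<1$, are stated in \cite{KMTZ} without proof. The greedy rule gives both.

\begin{theorem}\label{thm:greedy}
Let $c=S$, or let $d=1$ and $c=2C$. If $c>0$, some scheme has $\eps\le\mu/(e^{2\mu c}-1)$. At $\mu=0$ the bound is read as $1/(2c)$.
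\end{theorem}

\begin{proof}
For i.i.d.\ generations $Z_n$, let $b_0\in[0,c]$ and $b_{n+1}=[b_n+Z_n]_0^c$. If $c=S$, then $n$ is time and $b_n$ is the storage level at a node. If $c=2C$, then $n$ is position and $b_n-C$ is the flow entering node $n$ from the left. In that case we start from zero flow on the edge $(-1,0)$ and treat the negative half-line symmetrically. Every flow on a line is a gradient, so this is a scheme.

Let $D_n=(b_n+Z_n)_-$ and $O_n=(b_n+Z_n-c)_+$, so that $b_n+Z_n=b_{n+1}+O_n-D_n$. Then $\eps$ is the long-run average of $\E D_n$, and the average of $\E(O_n-D_n)$ tends to $\mu$. For smooth convex $f$,
\[
f(b_n+Z_n)\ge f(b_{n+1})+f'(c)O_n-f'(0)D_n.
\]
If $\mu>0$, take $f(b)=e^{-2\mu b}$. By \eqref{eq:subg}, $\E f(b_n+Z_n)\le\E f(b_n)$, and averaging gives $\eps\le e^{-2\mu c}(\eps+\mu)$. If $\mu=0$, take $f(b)=b^2$, which gives $2c\eps\le1$.
\end{proof}

\section{Limits for Arbitrary Schemes}\label{sec:lower}

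Here $\Var Z_i(t)=1$ and the scheme is arbitrary. For a standard Gaussian $g$ and $y\ge0$, we use
\begin{equation}\label{eq:gauss}
\E(g-y)_+\ge\prob(g\ge y+1)\ge e^{-\kappa(1+y^2)}.
\end{equation}

\subsection{Cuts}

As in \cite{KMTZ}, regard $\cB_i(t+1)-S/2$ as a flow from $(i,t)$ to $(i,t+1)$, on an edge of capacity $S/2$. For a set $A$ of space-time sites, let $\capa(A)$ be the total capacity of the space and time edges with exactly one end in $A$.

\begin{lemma}\label{lem:cut}
For every set $\cR$ of $N$ space-time sites,
\[
8N\eps\ge\E\max_{A\subseteq\cR}\Big\{-\sum_AZ-\capa(A)\Big\}\ge\E\Big(-\sum_{\cR}Z-\capa(\cR)\Big)_+.
\]
\end{lemma}

\begin{proof}
Sum \eqref{eq:balance} over $A$. The quantity in braces is at most $\sum_\cR\cW_-$ plus the overloads of the space edges meeting $\cR$, of which there are at most $2dN$. Averaging over translates of $\cR$ bounds its expected maximum by $N\eps_W+2d^2N\eps_F\le8N\eps$. For the second inequality take $A\in\{\emptyset,\cR\}$.
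\end{proof}

\begin{theorem}\label{thm:chain}
Let $C=0$ and $c=S$, or let $d=1$, $S=0$ and $c=2C$. Suppose $\E(Z_i(t)-\mu)^4\le\nu$, and put $\delta=1/(4\sqrt{\nu+3})$. If $c\ge1$ and $\mu\le\delta/2$, then
\[
\eps\ge\kappa^{-1}(\mu+1/c)\,e^{-\kappa\mu c},
\]
where $\kappa$ depends only on $\nu$.
\end{theorem}

\begin{proof}
Let $U$ be a centered sum of $n$ generations. Then $\E U^2=n$ and $\E U^4\le(\nu+3)n^2$, so H\"older's inequality gives $\E|U|\ge4\delta\sqrt n$. By Cauchy--Schwarz,
\[
2\delta\sqrt n\le\E U_-\le\delta\sqrt n+\sqrt{n\,\prob(U\le-\delta\sqrt n)}.
\]
Hence $\prob(U\le-\delta\sqrt n)\ge\delta^2$.

Take $n=\lfloor\min(c,\delta/(2\mu))^2\rfloor\ge1$ and $r=\lceil4c/(\delta\sqrt n)\rceil$. Let $\cR$ consist of $r$ consecutive blocks of $n$ sites, along time if $C=0$ and along space if $S=0$. Then $\capa(\cR)=c$. With probability at least $\delta^{2r}$, every block has total generation at most $n\mu-\delta\sqrt n\le-\delta\sqrt n/2$, and so $\sum_\cR Z\le-2c$. Lemma~\ref{lem:cut} gives $\eps\ge c\,\delta^{2r}/(8rn)$. It remains to note that $1/\sqrt n\asymp\mu+1/c$ and $r\asymp c/\sqrt n\asymp1+\mu c$.
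\end{proof}

The sub-Gaussian classes of \cite{KMTZ} have bounded fourth moments, so they are covered.

\begin{theorem}\label{thm:box}
Let the generation be Gaussian. Put $c_+=\max(C,S)$. Put $c_-=\min(C,S)$ if $d=1$, and $c_-=C$ if $d=2$. If $\mu\le c_-$ and $c_+c_-\ge\max(1,\log(1/c_-))$, then
\[
\eps\ge\exp(-\kappa c_+c_-).
\]
\end{theorem}

\begin{proof}
Let $N=\lceil c_+/c_-\rceil\le2c_+/c_-$. If $d=1$ and $S\le C$, let $\cR$ be $N$ consecutive nodes in one slot. Otherwise let it be one node in $N$ consecutive slots. In both cases $\capa(\cR)\le9c_+$ and $N\mu\le2c_+$. By Lemma~\ref{lem:cut} and \eqref{eq:gauss},
\[
8N\eps\ge\sqrt N\,\E\big(g-11c_+/\sqrt N\big)_+\ge\sqrt N\,e^{-\kappa c_+c_-}.
\]
Finally, $N\le2c_+c_-/c_-^2\le e^{\kappa c_+c_-}$ by hypothesis.
\end{proof}

\subsection{The plane with negligible over-provisioning}\label{sec:kirchhoff}

Cuts ignore the requirement that $F$ be a gradient. Using it lets us avoid the conjecture of \cite{KMTZ}.

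\begin{theorem}\label{thm:kirchhoff}
Let $d=2$ and let the generation be Gaussian. For every integer $m\ge1$ with $mS\le C$,
\begin{equation}\label{eq:kirchhoff}
\eps+\mu\ge\frac1m\exp\Big\{-\kappa\Big(1+\frac{C^2}{\log 2m}\Big)\Big\}.
\end{equation}
In particular, there is an absolute constant $\kappa_0$ such that $\eps\ge e^{-\kappa_0C}$ whenever $S=0$, $C\ge1$ and $\mu\le e^{-\kappa_0C}$.
\end{theorem}

\begin{proof}
Sum \eqref{eq:balance} over $Q_n\times[0,T)$. Storage starts empty, so $\sum\cW$ is at most $\sum Z+O(nTC)$ plus the overloads on the boundary. There are two edges per node, and $|\cW|=\cW+2\cW_-$. Hence
\[
\Av|\cW|\le\mu+2\eps_F+2\eps_W=\mu+2\eps.
\]

Let $\Pi=\mathrm{Id}-L/8$ be the transition operator of the lazy random walk, and let $R=\frac18\sum_{j<m}\Pi^j$. Then $RL=\mathrm{Id}-\Pi^m$. Let $D$ be the horizontal difference operator, so that $f=D\phi$ is the horizontal flow. These finite-range convolutions commute. Applying $DR$ to $Z=\cW+\cY+L\phi$ gives
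\[
DRZ=DR\,\cW+DR\,\cY+f-\Pi^mf.
\]
The kernel of $DR$ has $\ell^1$ norm at most $m/4$, so $|DR\,\cY|\le C$. With $O=(|f|-C)_+$, we obtain $(|DRZ|-3C)_+\le|DR\,\cW|+O+\Pi^mO$. Averaging gives
\begin{equation}\label{eq:smooth}
\E\big(|(DRZ)_0|-3C\big)_+\le\frac m4(\mu+2\eps)+4\eps_F\le5m(\eps+\mu).
\end{equation}

The variable $(DRZ)_0$ is a centered Gaussian. By symmetry between the two coordinates, its variance is
\[
\frac12\int\frac{\big(1-(1-\alpha^2/8)^m\big)^2}{\alpha^2}.
\]
On the annulus $m^{-1/2}\le|\theta|\le\pi$, the numerator is at least $(1-e^{-1/(2\pi^2)})^2$ and the denominator is at most $|\theta|^2$. So the variance is at least $\kappa^{-1}\log2m$, and \eqref{eq:kirchhoff} follows from \eqref{eq:gauss} and \eqref{eq:smooth}. For the last claim take $m=\lceil e^C\rceil$, which gives $\eps+\mu\ge e^{-\kappa C}$, and put $\kappa_0=\kappa+1$.
\end{proof}

Now take $\mu=0$, fix $u=S/C<1$, and let $C\to\infty$. With $m=\lfloor1/u\rfloor$, the theorem shows that no scheme has an exponent above $\kappa C^2/\log(1/u)$. Thus the logarithm in $\Gamma(u)$ is necessary.

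\subsection{The conditional bound on the line}\label{sec:conj}

Conjecture 7.1 of \cite{KMTZ} asserts that for some $\delta>0$ and every $\ell$, i.i.d.\ standard Gaussians $g_v$ on an $\ell\times\ell$ square satisfy
\[
\E\max_{A:\,|\partial A|\le4\ell}\ \sum_{v\in A}g_v\ge\delta\ell\log\ell.
\]
Here $A$ ranges over subsets of the square and $\partial A$ is the edge boundary. Assume this, and let $d=1$ and $C=S\ge1$. Lemma~\ref{lem:cut} for a space-time square gives
\[
8\ell^2\eps\ge\delta\ell\log\ell-4C\ell-\mu\ell^2.
\]
With $\ell=\lceil e^{6C/\delta}\rceil$ and $\mu\le1/\ell$, we get $\eps\ge1/(8\ell)\ge e^{-\kappa\sqrt{CS}}$. This is Theorem 11 of \cite{KMTZ}.

The hypothesis, however, fails. Ding and Wirth \cite[Proposition 2.2 and Eq.~(11)]{DW}, following Leighton and Shor \cite{LS} and Talagrand \cite{Tal}, show that the maximum of $|\sum_Ag_v|/|\partial A|$ over nonempty connected subsets of the square has expectation $O((\log\ell)^{3/4})$. Distinct components of a set have disjoint edge boundaries. The left side of the conjectured inequality is therefore $O(\ell(\log\ell)^{3/4})$. We leave open whether a nonlinear scheme can beat the exponent $\sqrt{CS}$ on the line at $\mu=0$.

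\end{document}
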